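\documentclass[runningheads]{llncs}

\usepackage{amssymb,amsmath}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{algorithmic}
\usepackage{algorithm}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\conv}{conv}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}

\begin{document}

\title{Sperner Numbers and the Approximability of the $\Delta$-modular Multidimensional Knapsack Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sperner Numbers and the Multidimensional Knapsack Problem}
\institute{}
\maketitle

\begin{abstract}
For $m\ge2$, the $m$-dimensional knapsack problem has no EPTAS unless $FPT=W[1]$. Gribanov gave an approximation scheme whose complexity is polynomial in $n$ and $1/\varepsilon$ and linear in $\Delta$, the largest rank-order minor of the constraint matrix $A$. For $m=1$, however, no dependence on $\Delta$ is needed. We ask which invariant of $A$ determines the cost of approximation.

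Our answer is the \emph{Sperner number} $\omega(A)$, the size of a largest antichain among the lattice points of the symmetric convex hull of the columns. For fixed $m$ we give a scheme with arithmetical complexity $O(n\cdot(1/\varepsilon)^{m+1}\cdot\omega(A))$, up to logarithmic factors. Conversely, for \emph{every} $A$, the instances with columns in a constant dilate of this hull encode $k$-SUM with targets up to $\Omega(\omega(A)/k^m)$. Thus polynomial growth of $\omega$ gives an FPTAS, and superpolynomial growth excludes an EPTAS unless $FPT=W[1]$.

We also determine $\omega(A)$ up to a constant factor. If all minors are at most $\Delta$, then $\omega(A)=O(\Delta^{1-1/m})$, so our scheme is sublinear in $\Delta$. If only the rank-order minors are bounded, the worst case is $\Theta(\sqrt\Delta)$ for $m=2$ and $\Theta(\Delta)$ for $m\ge3$. A scheme with a smaller exponent in any of these cases would solve Subset Sum in time polynomially sublinear in the target.
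\end{abstract}

\section{Introduction}

\subsection{Basic Definitions And Notations}

The number of rows $m$ is fixed throughout. The constants in $O(\cdot)$, $\Omega(\cdot)$, $\Theta(\cdot)$ and the degrees of polynomial running times may depend on $m$. Logarithms are binary, $I$ is the identity matrix, and $\one$ is the all-ones vector.

Let $A\in\ZZ_+^{m\times n}$ be a nonzero matrix of rank $r$ with columns $A_1,\dots,A_n$. We write $\Delta_k(A)$ for the largest absolute value of a $k\times k$ minor, and put
$$
\Delta(A)=\Delta_r(A),\qquad \Delta_*(A)=\max_k\Delta_k(A).
$$
Note that $\Delta_*(A)=\Delta((A\;I))$, which is the value of $\Delta$ after slack variables have been added.

Vectors are compared coordinatewise, and $y<y'$ means that $y\le y'$ and $y\ne y'$. A set is a \emph{chain} if any two of its elements are comparable, and an \emph{antichain} if no two distinct elements are comparable.

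\begin{definition}
Put
$$
K=\{Ax\colon x\in\RR^n,\ \|x\|_1\le1\},\qquad \Lambda=A\ZZ^n,\qquad M_\gamma(A)=\gamma K\cap\Lambda .
$$
The \emph{Sperner number} $\omega(A)$ is the size of a largest antichain in $M_1(A)$. The \emph{height} $h(A)$ is the size of a largest chain in $M_1(A)$, and $N(A)=|M_1(A)|$.
\end{definition}

We omit the argument $A$ when it is clear. The polytope $K$ is the unit ball of a norm $\|\cdot\|_K$ on the column space $V$ of $A$.

\begin{definition}
The \emph{envelope} of $A$ is the set
$$
E(A)=\{Ax\colon x\in\RR_+^n,\ \|x\|_1\le 2m\}\cap\Lambda .
$$
\end{definition}

So $E(A)$ consists of the lattice points of $2m\cdot\conv\{0,A_1,\dots,A_n\}$. They are nonnegative integer vectors. Appending some of them to $A$ preserves the rank and changes $N$, $\omega$ and each $\Delta_k$ by at most a constant factor (Lemma~\ref{envelope_lm}).

\subsection{Description of Results and Related Work}

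For $b\in\ZZ_+^m$ and $c,u\in\ZZ_+^n$, we consider the bounded $m$-dimensional knapsack problem
\begin{gather}
c^\top x\to\max\notag\\
\begin{cases}
Ax\le b\\
0\le x\le u\\
x\in\ZZ^n .
\end{cases}\tag{$m$-BKP}\label{BKP}
\end{gather}

For $m=1$ it has an FPTAS \cite{IK}. For $m\ge2$ it has no FPTAS unless $P=NP$ \cite{KorteSchrader}, and no EPTAS unless $FPT=W[1]$ \cite{KulikShachnai}. Bringmann, Kulik and W\k{e}grzycki \cite{BKW} recently improved the PTAS of \cite{CKPP} to the running time $n^{(m-1)/(2\varepsilon)+O(m)}$, and showed that approximation for $m=2$ is equivalent to $k$-SUM, up to a fixed power of $n$.

Gribanov \cite{Gribanov} obtained a $(1-\varepsilon)$-approximation with arithmetical complexity
\begin{equation}\label{old_bound}
O\bigl(n\cdot(1/\varepsilon)^{m+3}\cdot\Delta(A)\bigr),
\end{equation}
and noted that no lower bounds for such schemes were known. The factor $\Delta(A)$ in \eqref{old_bound} bounds the number of integer points of $K$. For $m=1$ these points form a chain, and the classical FPTAS does not depend on their number. This leads to the question studied here.

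\begin{quote}
\emph{Which invariant of $A$ determines the complexity of approximating the \ref{BKP}? In particular, is a linear dependence on $\Delta$ necessary?}
\end{quote}

Our first result replaces $\Delta(A)$ by the Sperner number, which equals $1$ when $m=1$.

\begin{theorem}\label{fptas_th}
For $\varepsilon\in(0,1)$, a $(1-\varepsilon)$-approximate solution of the \ref{BKP} can be found by a deterministic algorithm with arithmetical complexity
$$
O\bigl(n\cdot(1/\varepsilon)^{m+1}\cdot\omega(A)\cdot\log^m(2\omega(A)/\varepsilon)\bigr).
$$
The algorithm does not need to know $\omega(A)$.
\end{theorem}

The proof is in Section~\ref{fptas_sec}. The next theorem, proved in Section~\ref{sperner_sec}, describes $\omega(A)$. Put $\sigma_1=0$, $\sigma_2=1/2$, and $\sigma_m=1$ for $m\ge3$.

\begin{theorem}\label{sperner_th}
The following statements hold.
\begin{enumerate}
\item $\omega(A)=\Theta(N(A)/h(A))$.
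\item $\omega(A)=O(\Delta(A))$, and $\omega(A)\le\omega((A\;I))=\Theta(\Delta_*(A)/\Delta_1(A))$.
\item Let $D\ge1$. The maximum of $\omega(A)$ is $\Theta(D^{1-1/m})$ over the matrices with $\Delta_*(A)\le D$, and $\Theta(D^{\sigma_m})$ over the matrices with $\Delta(A)\le D$.
\item The set $M_1(A)$ contains an antichain of size $\Theta(\omega(A))$ that is a generalized arithmetic progression. Its generators and lengths can be found in polynomial time.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{sublinear_cor}
If all minors of $A$ are at most $\Delta$ in absolute value, the complexity in Theorem~\ref{fptas_th} is
$$
O\bigl(n\cdot(1/\varepsilon)^{m+1}\cdot\Delta^{1-1/m}\cdot\log^m(2\Delta/\varepsilon)\bigr).
$$
If only $\Delta(A)\le\Delta$ is assumed, the same bound holds with $\Delta^{\sigma_m}$ in place of $\Delta^{1-1/m}$.
\end{corollary}

To our knowledge, these are the first bounds sublinear in $\Delta$ for $m\ge2$. In the remaining case, where $m\ge3$ and only $\Delta(A)$ is bounded, we save a factor $1/\varepsilon^2$ over \eqref{old_bound} and lose a polylogarithmic one.

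\begin{remark}[Large minors and a small Sperner number]\label{examples_rm}
Theorem~\ref{fptas_th} gives an FPTAS for many matrices with exponentially large minors. Here are two examples.

Suppose that all columns are within $\ell_\infty$-distance $D\ge1$ of one ray. If $D\le\Delta_1$, expand a minor by multilinearity. The terms that contain the direction of the ray twice vanish, so $\Delta_*=O(\Delta_1D^{m-1})$. If $D>\Delta_1$, the same bound follows from Hadamard's inequality. Thus $\omega(A)=O(D^{m-1})$, however long the columns are.

Next, let $G\in\ZZ_+^{m\times m}$ be nonsingular. Then $M_1(GA)=G\,M_1(A)$, and $G$ maps comparable pairs to comparable pairs. Hence $\omega(GA)\le\omega(A)$, whereas for $r=m$ the value of $\Delta$ is multiplied by $|\det G|$.
\end{remark}

We turn to lower bounds. In the \emph{$k$-SUM problem} we are given integers $1\le k\le q$, a target $T\ge1$ and numbers $\alpha_1,\dots,\alpha_q\in\{0,\dots,T\}$. We must decide whether $\sum_{j\in J}\alpha_j=T$ for some set $J$ of $k$ indices. \emph{Subset Sum} is the same problem with no condition on $|J|$. The following theorem applies to every matrix, not only to the extremal ones.

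\begin{theorem}\label{reduction_th}
There are a constant $\eta=\eta(m)>0$ and two polynomial-time algorithms with the following properties. Each takes a matrix $A$ and a $k$-SUM instance. Each outputs at most $k^{m-1}$ instances of the \ref{BKP} with $u=\one$, whose matrix is $A$ with $q$ columns from $E(A)$ appended.
\begin{enumerate}
\item If $k^m(T+1)\le\eta\,\omega(A)$, then $(1-\frac1{k+1})$-approximate solutions of the instances of the first algorithm decide the $k$-SUM instance. Their costs lie in $\{0,1\}$.
\item If $k^m(T+1)\le\eta\,N(A)$, then the optimal values of the instances of the second algorithm decide the $k$-SUM instance.
\end{enumerate}
\end{theorem}

This yields a classification. Let $A^{(1)},A^{(2)},\dots$ be nonzero matrices with $m$ rows and entries in $\ZZ_+$, such that $A^{(t)}$ is computable in time $\poly(t)$. An instance of the problem $\mathcal P$ consists of a number $t$, written in unary, and an \ref{BKP} with $u=\one$ whose columns all belong to $E(A^{(t)})$. We call a function of $t$ \emph{superpolynomial} if it is at least $t^{g(t)}$ for some computable, nondecreasing and unbounded function $g$.

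\begin{corollary}\label{class_cor}
Assume that $FPT\ne W[1]$.
\begin{enumerate}
\item If $\omega(A^{(t)})\le\poly(t)$, then $\mathcal P$ has an FPTAS. If $\omega(A^{(t)})$ is superpolynomial, then $\mathcal P$ has no EPTAS.
\item If $N(A^{(t)})\le\poly(t)$, then $\mathcal P$ can be solved exactly in polynomial time. If $N(A^{(t)})$ is superpolynomial, then it cannot.
\end{enumerate}
\end{corollary}

So exact solution is governed by the number of lattice points, and approximation by the number of incomparable ones. The ratio of the two numbers is $\Theta(h(A))$. Sequences that are neither polynomially bounded nor superpolynomial are not classified.

Theorem~\ref{reduction_th} also ties the exponents of Corollary~\ref{sublinear_cor} to Subset Sum.

\begin{corollary}\label{exponent_cor}
Let $m\ge2$ and $0<\delta<1/2$, and let $S$ denote the input size. Suppose that the \ref{BKP} has an approximation scheme with running time
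$$
\poly(S,1/\varepsilon)\cdot\Delta_*(A)^{1-1/m-\delta}\qquad\text{or}\qquad \poly(S,1/\varepsilon)\cdot\Delta(A)^{\sigma_m-\delta}.
$$
Then Subset Sum can be solved in time $\poly(q,\log T)\cdot T^{1-\delta}$.
\end{corollary}

Theorem~\ref{reduction_th} and its two corollaries are proved in Section~\ref{reduction_sec}.

\begin{remark}[On the hypotheses]
We know of no Subset Sum algorithm as in Corollary~\ref{exponent_cor}. The Strong Exponential Time Hypothesis would exclude one \cite{ABHS}. However, refutations of the ETH have recently been announced (see \cite{AfterETH}), so we use neither hypothesis and state Corollary~\ref{exponent_cor} as a reduction. Corollary~\ref{class_cor} is the only statement that has a complexity assumption.
\end{remark}

\begin{remark}[Exact algorithms]
The paper \cite{Gribanov} also solves bounded integer programs with $m$ equations in $O(n\cdot\Delta^{m+1})$ operations. Chen, Mao and Zhang \cite{CMZ} recently solved such programs, with equations or inequalities, in time $T_{LP}+O(n)+O_\delta(\Delta_1^{2m+\delta}\log^2(\|c\|_\infty+2))$ for any $\delta>0$, where $T_{LP}$ is the cost of one linear program. Conditional lower bounds in terms of $\Delta$ for exact problems are derived in \cite{CGMP} from those of \cite{JR}. By Corollary~\ref{class_cor}, no exact algorithm is polynomial in the input size and $\omega(A)$ unless $FPT=W[1]$: take $A^{(t)}=(2^t\one\;\;I)$, for which $\omega=O(1)$ and $N\ge 2^t$.
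\end{remark}

\begin{remark}[Origin of the tools]
Our algorithm is the scheme of Ibarra and Kim \cite{IK}, in the multidimensional form of \cite{Gribanov}, with dominated states removed. Removing them is an old idea \cite{NU,WN}, and it is folklore that it saves one coordinate in a box-shaped table. The new point is the bound on the number of remaining states for an arbitrary matrix, together with the matching reduction.

Antichains in boxes are classical \cite{BTK}; see also \cite{EMPR}. The counting in Lemma~\ref{antichain_lm} is that of the clique--coclique bound for vertex-transitive graphs \cite{GR}. Lemma~\ref{progression_lm} is an algorithmic form of the discrete John theorem \cite{TV}. The reduction generalizes that of Kulik and Shachnai \cite{KulikShachnai}, which places the items on one decreasing line in the plane. Splitting numbers into digits and guessing the carries is taken from \cite{ALW}.
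\end{remark}

\section{Proof of Theorem~\ref{fptas_th}}\label{fptas_sec}

\subsection{Rounding the LP Relaxation}

For fixed $m$, an optimal vertex $x^{LP}$ of the LP relaxation of an \ref{BKP} can be found in $O(n)$ operations \cite{MT,CKPP}. It has at most $m$ fractional coordinates. Since $A\ge0$, the vector $\lfloor x^{LP}\rfloor$ is feasible, and
\begin{equation}\label{rounding}
c^\top\lfloor x^{LP}\rfloor\ge c^\top x^{LP}-m\cdot\max_jc_j .
\end{equation}

We discard the items with $u_j=0$ or $A_j\not\le b$. The sets $M_\gamma$ still refer to the original matrix. Each remaining item is a feasible solution by itself. So by \eqref{rounding}, the LP value $U$ of the remaining problem and the integer optimum $\OPT$ satisfy
\begin{equation}\label{U_bound}
\OPT\le U\le(m+1)\,\OPT .
\end{equation}
If $U=0$, we return the zero vector. From now on $U>0$.

\subsection{Chains and Antichains}

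\begin{lemma}\label{cover_lm}
For $\gamma\ge1$, the set $M_\gamma$ can be partitioned into at most $(4\gamma+1)^r$ translates of subsets of $M_1$. In particular, $|M_\gamma|\le(4\gamma+1)^rN$, and every chain in $M_\gamma$ has at most $(4\gamma+1)^rh$ elements.
\end{lemma}
\begin{proof}
Choose a maximal subset of $\gamma K$ with pairwise distances greater than $1/2$ in the norm $\|\cdot\|_K$. The balls of radius $1/4$ around its points are disjoint and lie in $(\gamma+1/4)K$. By comparing volumes in $V$, there are at most $(4\gamma+1)^r$ points. By maximality, the balls of radius $1/2$ around them cover $\gamma K$. Subtracting one lattice point of such a ball from all its lattice points gives a subset of $M_1$. Finally, translations preserve the order. \qed
\end{proof}

\begin{lemma}\label{antichain_lm}
We have $N/h\le\omega$. For every integer $\gamma\ge1$ and every antichain $X\subseteq M_\gamma$,
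$$
|X|\le2\cdot13^r\cdot\gamma^{r-1}\cdot N/h\le2\cdot13^r\cdot\gamma^{r-1}\cdot\omega .
$$
\end{lemma}
\begin{proof}
Label each point of $M_1$ by the size of the longest chain of $M_1$ ending at it. There are $h$ labels, and points with equal labels form an antichain. Hence $N\le h\,\omega$; this is Mirsky's argument \cite{Mirsky}.

Let $y_0<\dots<y_{h-1}$ be a longest chain in $M_1$. We have $h\ge2$, since $A\ne0$. Put $z_i=y_i-y_0\in M_2$ and
$$
Z=\{p\,z_{h-1}+z_i\colon p,i\in\ZZ,\ 0\le p<\gamma,\ 0\le i<h-1\}.
$$
These vectors strictly increase in the lexicographic order of $(p,i)$. So $Z$ is a chain in $M_{2\gamma}$ with $\gamma(h-1)\ge\gamma h/2$ elements.

Suppose that $x+z=x'+z'$ with $x,x'\in X$ and $z,z'\in Z$. Then $x-x'=z'-z$, so $x$ and $x'$ are comparable. Hence $x=x'$ and $z=z'$. Thus $X+Z$ is a subset of $M_{3\gamma}$ with $|X|\,|Z|$ elements, and Lemma~\ref{cover_lm} gives
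$$
|X|\cdot\gamma h/2\le(12\gamma+1)^rN\le(13\gamma)^rN .
$$
\qed
\end{proof}

\subsection{Dynamic Programming by Costs}

Put
$$
\gamma=\Bigl\lceil\frac{2m(m+1)}{\varepsilon}\Bigr\rceil,\qquad s=\frac{\varepsilon\,U}{2(m+1)\gamma},\qquad C=\lfloor U/s\rfloor=O(1/\varepsilon^2).
$$
Let $H=\{j\colon c_j>U/\gamma\}$ be the set of heavy items, and let $L$ be the set of the other, light, items. The scaled cost of $j\in H$ is $w_j=\lfloor c_j/s\rfloor$. Every feasible $x$ has $c^\top x\le U$, and therefore
\begin{equation}\label{heavy_bounds}
\|x_H\|_1\le\gamma,\qquad w^\top x_H\le C,\qquad 0\le c_H^\top x_H-s\,w^\top x_H\le s\gamma .
\end{equation}

For each $j\in H$, split $\min\{u_j,\gamma\}$ copies of $j$ into packages of sizes $1,2,4,\dots$, as long as possible, and one package with the remaining copies, if any. The total sizes of the sets of these packages are exactly $0,1,\dots,\min\{u_j,\gamma\}$. Altogether there are $n'=O(n\log\gamma)$ packages. Let $a_i\in\ZZ_+^m$ be the total weight of package $i$, and let $w_i'$ be its total scaled cost.

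Call a set of packages \emph{feasible} if its weight is at most $b$. Such a set represents a feasible solution supported on $H$. By \eqref{heavy_bounds}, its weight belongs to $M_\gamma$ and its scaled cost is at most $C$. Conversely, the heavy part of every feasible solution is represented by a feasible set.

We start with $DP(0,0)=\{0\}$ and $DP(0,c_0)=\emptyset$ for $c_0>0$. All sets with a negative second argument are empty.

\begin{algorithm}[H]
\caption{Computation of the sets $DP(i,c_0)$}
\begin{algorithmic}[1]
\FOR{$i:=1$ {\bf to} $n'$}
  \FOR{$c_0:=0$ {\bf to} $C$}
    \STATE $Y:=DP(i-1,c_0)\cup\{y+a_i\colon y\in DP(i-1,c_0-w_i'),\ y+a_i\le b\}$;
    \STATE $DP(i,c_0):=$ the set of minimal elements of $Y$;
  \ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

With each vector we store a pointer to its predecessor, so that the corresponding set of packages can be recovered.

\begin{lemma}\label{dp_lm}
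Every vector of $DP(i,c_0)$ is the weight of a feasible subset of the first $i$ packages with scaled cost $c_0$. For every such subset, $DP(i,c_0)$ contains a vector that is at most its weight. Moreover, $|DP(i,c_0)|=O(\gamma^{m-1}\omega)$, and all these sets are computed in
$$
O\bigl(n\cdot(1/\varepsilon)^{m+1}\cdot\omega\cdot\log^m(2\omega/\varepsilon)\bigr)
$$
operations.
\end{lemma}
\begin{proof}
The first claim is immediate by induction on $i$. For the second, let the subset have weight $y'$. If it does not contain package $i$, then by induction $DP(i-1,c_0)$ has a vector that is at most $y'$. Otherwise remove package $i$, which leaves a feasible set. By induction, some $y\in DP(i-1,c_0-w_i')$ satisfies $y+a_i\le y'\le b$. In both cases $Y$ has an element that is at most $y'$, and hence a minimal one.

The set $DP(i,c_0)$ is an antichain in $M_\gamma$, so Lemma~\ref{antichain_lm} bounds its size. The minimal elements among $p$ vectors of $\RR^m$ can be found in $O(p\log^{m-1}(2p))$ operations \cite{KLP}. We apply this $n'(C+1)=O(n\,\varepsilon^{-2}\log\gamma)$ times, with $p=O(\gamma^{m-1}\omega)$. \qed
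\end{proof}

\subsection{Putting Things Together}

\begin{algorithm}[H]
\caption{The approximation scheme}
\begin{algorithmic}[1]
\FORALL{$c_0\in\{0,\dots,C\}$ and $y\in DP(n',c_0)$}
  \STATE find an optimal vertex $\xi$ of $\max\{c_L^\top\xi\colon A_L\xi\le b-y,\ 0\le\xi\le u_L\}$;
  \STATE give the pair $(c_0,y)$ the score $s\,c_0+c_L^\top\lfloor\xi\rfloor$;
\ENDFOR
\RETURN for a pair with the highest score, its packages together with $\lfloor\xi\rfloor$.
\end{algorithmic}
\end{algorithm}

The returned solution is feasible, and its cost is at least its score. The algorithm solves $O(C\gamma^{m-1}\omega)$ linear programs in $O(n)$ operations each. This is within the bound of Lemma~\ref{dp_lm}.

Let $x$ be an optimal solution, and put $c_0=w^\top x_H$. By Lemma~\ref{dp_lm}, there is $y\in DP(n',c_0)$ with $y\le A_Hx_H$. Then $x_L$ is feasible for the linear program of the pair $(c_0,y)$. By \eqref{rounding} and \eqref{heavy_bounds}, the score of this pair is at least
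$$
(c_H^\top x_H-s\gamma)+\Bigl(c_L^\top x_L-\frac{mU}{\gamma}\Bigr)\ge\OPT-\frac{\varepsilon\,U}{m+1}.
$$
By \eqref{U_bound}, this is at least $(1-\varepsilon)\,\OPT$. Theorem~\ref{fptas_th} is proved.

\section{Proof of Theorem~\ref{sperner_th}}\label{sperner_sec}

Part 1 is Lemma~\ref{antichain_lm} with $\gamma=1$.

For the other parts, fix an $r\times r$ submatrix $B'$ of $A$ with $|\det B'|=\Delta(A)$. Let $B$ be the $m\times r$ matrix formed by the corresponding columns of $A$. For fixed $m$ it can be found by enumeration. The projection onto the rows of $B'$ is injective on $V$. By Cramer's rule, every column of $A$ equals $B\xi$ with $\|\xi\|_\infty\le1$. Therefore
\begin{equation}\label{norms}
\|\xi\|_\infty\le\|B\xi\|_K\le\|\xi\|_1\qquad\text{for all }\xi\in\RR^r .
\end{equation}

\subsection{Bounds in Terms of Minors}

We prove part 2. By \eqref{norms}, the projection of $K$ onto the rows of $B'$ lies in $B'[-1,1]^r$. This set is covered by $3^r$ translates of $B'[0,1)^r$, and each translate contains exactly $\Delta(A)$ integer points. So, as in \cite{Gribanov},
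\begin{equation}\label{N_bound}
\omega(A)\le N(A)\le3^r\Delta(A).
\end{equation}

Now let $\hat A=(A\;I)$. Then $M_1(A)\subseteq M_1(\hat A)$, so $\omega(A)\le\omega(\hat A)$. The lattice of $\hat A$ is $\ZZ^m$, and $\Delta(\hat A)=\Delta_*(A)$. If $\hat B$ is an $m\times m$ submatrix attaining this value, then the $\Delta_*(A)$ integer points of $\hat B[0,1)^m$ lie in $M_m(\hat A)$. By Lemma~\ref{cover_lm} and \eqref{N_bound},
$$
N(\hat A)=\Theta(\Delta_*(A)).
$$

Write $\Delta_1=\Delta_1(A)$. Along a chain of $M_1(\hat A)$, the sum of coordinates is a strictly increasing integer in $[-m\Delta_1,m\Delta_1]$. Hence $h(\hat A)\le2m\Delta_1+1$. Conversely, let $a$ be a column of $A$ with an entry equal to $\Delta_1$. The vectors
$$
\lfloor t\,a/\Delta_1\rfloor,\qquad t=0,1,\dots,\Delta_1,
$$
form a chain with $\Delta_1+1$ elements. Each differs from a point of the segment $[0,a]$ by a vector of $\ell_1$-norm at most $m$. Since the unit vectors are columns of $\hat A$, the chain lies in $M_{m+1}(\hat A)$. Lemma~\ref{cover_lm} now gives $h(\hat A)=\Theta(\Delta_1)$, and part 1 gives $\omega(\hat A)=\Theta(\Delta_*/\Delta_1)$.

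\subsection{The Extremal Matrices}\label{extremal_sec}

We prove part 3, starting with the upper bounds. Hadamard's inequality gives $\Delta_*\le m^{m/2}\Delta_1^m$, and hence
$$
\omega(A)=O(\Delta_*/\Delta_1)=O(\Delta_*^{1-1/m}).
$$
If $r=1$, then $V$ is spanned by a nonnegative vector, so $\omega(A)=1$. If $r=m=2$, then $\Delta_*=\max\{\Delta_1,\Delta\}$ and $\Delta\le2\Delta_1^2$. Thus
$$
\Delta_*/\Delta_1=\max\{1,\Delta/\Delta_1\}\le\sqrt{2\Delta}.
$$
For $m\ge3$ we use \eqref{N_bound}.

For the lower bounds, let $W\ge1$ be an integer. The matrix $(W\!\cdot\! I\;\;I)$ has $\Delta=\Delta_*=W^m$, and by part 2 its Sperner number is $\Theta(W^{m-1})$. The choice $W=\lfloor D^{1/m}\rfloor$ settles the case of $\Delta_*$ for all $m$, and the case of $\Delta$ for $m\le2$.

For $m=3$, take $W=\lfloor D\rfloor$ and
$$
A=\begin{pmatrix}0&1&W&1\\ W&W-1&0&0\\ 1&1&1&0\end{pmatrix}.
$$
Add the first row to the second, and subtract $W$ times the third row from it. The second row becomes $(0,0,0,1)$. So the $3\times3$ minors have absolute values $0$, $1$, $W-1$ and $W$, and $\Delta(A)=W$. The points
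$$
(i,\,W-i,\,1)^\top=A_1+i(A_2-A_1),\qquad i=0,\dots,W,
$$
belong to $\Lambda$, lie on the segment $[A_1,A_3]$, and form an antichain. Hence $\omega(A)>W$. For $m>3$, take the block-diagonal matrix made of this matrix and an identity matrix of order $m-3$.

\subsection{Progressions That Are Antichains}

We first find a linear functional that is large on all nonzero nonnegative points of $M_1$. Put $M^+=\{z\in M_1\colon z>0\}$. This set contains the nonzero columns of $A$.

\begin{lemma}\label{functional_lm}
One can compute in polynomial time a rational linear functional $\nu$ on $V$ such that $\nu\ge1$ on $M^+$ and $|\nu|=O(h)$ on $K$.
\end{lemma}
\begin{proof}
Let $v$ be a point of $\conv M^+$ of minimal norm $\rho=\|v\|_K$. We have $\rho>0$, because $\one^\top z\ge1$ on $M^+$. By Carath\'eodory's theorem, $v$ is a convex combination $\sum_{i=1}^{r+1}\lambda_iz_i$ of points of $M^+$, and we may assume that $\lambda_1\ge1/(r+1)$. Consider the lattice points
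$$
y(t)=\sum_{i=1}^{r+1}\lfloor t\lambda_i\rfloor\,z_i,\qquad 0\le t\le1/\rho .
$$
Since $\|y(t)-tv\|_K\le r+1$, they lie in $M_{r+2}$. The function $y(t)$ is nondecreasing, and it strictly increases whenever $\lfloor t\lambda_1\rfloor$ does. So its values form a chain with more than $\lambda_1/\rho$ elements. Lemma~\ref{cover_lm} gives
$$
1/\rho\le(r+1)(4r+9)^r\,h .
$$

The interior of $\rho K$ in $V$ contains $0$ and is disjoint from $\conv M^+$. Hence some linear functional $\nu$ satisfies $\nu\le1$ on $\rho K$ and $\nu\ge1$ on $M^+$. By symmetry, $|\nu|\le1/\rho=O(h)$ on $K$.

To compute such a functional, we solve the following linear program in $r+1$ variables:
$$
\min\bigl\{\tau\colon\ \nu(z)\ge1\text{ for }z\in M^+,\quad|\nu(A_j)|\le\tau\text{ for }j=1,\dots,n\bigr\}.
$$
Its coefficients have polynomial size. Its separation problem amounts to minimizing a linear function over the points of $\Lambda$ in the polytope $K\cap\{z\ge0,\ \one^\top z\ge1\}$. A basis of $\Lambda$ and, since $r\le m$, the facets of $K$ can be found in polynomial time. So the separation problem is an integer program in $r$ variables, which is solvable in polynomial time \cite{Lenstra}. The ellipsoid method \cite{GLS} then solves the linear program in polynomial time. \qed
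\end{proof}

\begin{lemma}\label{progression_lm}
Let $\nu$ be a rational linear functional on $V$ with $|\nu|\le\tau$ on $K$. One can compute in polynomial time a basis $G=(g_1,\dots,g_r)$ of $\Lambda$ and numbers $\ell_1,\dots,\ell_r\in\ZZ_+$ such that the progression
$$
P=\{Gt\colon t\in\ZZ^r,\ |t_i|\le\ell_i\text{ for all }i\}
$$
lies in $\frac14K$, satisfies $|\nu|<1$ on $P$, and has $\prod_i(\ell_i+1)=\Omega(N/(1+\tau))$.
\end{lemma}
\begin{proof}
Define a Euclidean norm $\|\cdot\|$ on $V$ by
$$
\|B\xi\|^2=r\,\|\xi\|_2^2+\nu(B\xi)^2 .
$$
By \eqref{norms}, we have $\|y\|\ge\|y\|_K$ and $\|y\|\ge|\nu(y)|$ for all $y\in V$.

The function $\lfloor\nu\rfloor$ takes at most $2\tau+2$ values on $M_1$. So it is constant on some $N/(2\tau+2)$ or more points of $M_1$. Subtracting one of them from all of them gives lattice points $y$ with $\|y\|_K\le2$ and $|\nu(y)|<1$. By \eqref{norms}, these points satisfy $\|y\|^2\le4r^2+1$. Thus
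\begin{equation}\label{many_short}
|\{y\in\Lambda\colon\|y\|\le3r\}|\ge N/(2\tau+2).
\end{equation}

The LLL algorithm \cite{LLL} finds a basis of $\Lambda$ with $\prod_i\|g_i\|\le2^{r^2}\det\Lambda$, where the determinant is taken with respect to $\|\cdot\|$. Put
$$
\ell_i=\Bigl\lfloor\frac1{4r\,\|g_i\|}\Bigr\rfloor .
$$
All points of $P$ have $\|y\|\le1/4$, which gives the first two claims.

Now let $y=Gt$ with $\|y\|\le3r$. By Cramer's rule and Hadamard's inequality,
$$
|t_i|\le\frac{\|y\|\prod_{j\ne i}\|g_j\|}{\det\Lambda}\le\frac{3r\cdot2^{r^2}}{\|g_i\|}\le12\,r^2\,2^{r^2}(\ell_i+1).
$$
So the left-hand side of \eqref{many_short} is $O(\prod_i(\ell_i+1))$, which gives the last claim. \qed
\end{proof}

Apply Lemma~\ref{progression_lm} to the functional of Lemma~\ref{functional_lm}. The resulting progression $P\subseteq M_1$ avoids $M^+$, because $|\nu|<1$ on $P$. Together with part 1, this gives
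\begin{equation}\label{good_progression}
P\cap\RR^m_+=\{0\},\qquad\prod_i(\ell_i+1)=\Omega(N/h)=\Omega(\omega).
\end{equation}
The difference of any two points of $\{Gt\colon t\in\ZZ^r,\ 0\le t\le\ell\}$ lies in $P$. So these $\prod_i(\ell_i+1)$ points form an antichain in $M_1$. This proves part 4.

\section{Proof of Theorem~\ref{reduction_th}}\label{reduction_sec}

\subsection{The Construction}

The first algorithm uses the progression of \eqref{good_progression}. The second uses the progression that Lemma~\ref{progression_lm} gives for $\nu=0$ and $\tau=0$. We choose $\eta$ so that $\prod_i(\ell_i+1)$ is at least $\eta\,\omega$ in the first case and at least $\eta\,N$ in the second. Under the respective assumption of the theorem,
$$
\prod_{i=1}^r(\ell_i+1)\ge k^m(T+1).
$$

Put $R_i=\lfloor\ell_i/k\rfloor+1$ and $Q_i=R_1\cdots R_{i-1}$, with $Q_1=1$. Since $R_i\ge(\ell_i+1)/k$, we have $R_1\cdots R_r>T$. So every $\alpha_j$ has a mixed-radix expansion
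$$
\alpha_j=\sum_{i=1}^rd_{ji}\,Q_i,\qquad d_j=(d_{j1},\dots,d_{jr})^\top\in\ZZ^r,\qquad 0\le d_{ji}\le R_i-1 .
$$
Define
$$
\mathcal D=\Bigl\{\theta\in\ZZ^r\colon\ 0\le\theta_i\le k(R_i-1)\text{ for all }i,\quad\sum_i\theta_iQ_i=T\Bigr\}.
$$
A set $J$ of $k$ indices solves the $k$-SUM instance if and only if $\sum_{j\in J}d_j\in\mathcal D$.

Once $\theta_1,\dots,\theta_{i-1}$ are fixed, the equation in $\mathcal D$ determines $\theta_i$ modulo $R_i$. This leaves at most $k$ values for $\theta_i$, and the last coordinate is determined uniquely. Hence $|\mathcal D|\le k^{r-1}$, and $\mathcal D$ can be listed in polynomial time.

For each $\theta\in\mathcal D$ we form one instance, with binary variables. Its new columns and its right-hand side are
$$
a_j=B\one+Gd_j\quad(j=1,\dots,q),\qquad b_\theta=k\,B\one+G\theta .
$$
The columns of $A$ are included with cost zero. They do not affect the optimum, so we ignore them below.

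Both $k\,d_j$ and $\theta$ lie in the box $0\le t\le\ell$. Therefore
\begin{equation}\label{small_shifts}
\|Gd_j\|_K\le\frac1{4k},\qquad\|G\theta\|_K\le\frac14 .
\end{equation}
By \eqref{norms}, it follows that $a_j\in B[0,2]^r\cap\Lambda\subseteq E(A)$ and $b_\theta\in\ZZ_+^m$. If $|J|=k$, then $\sum_{j\in J}d_j$ lies in the same box, and so
\begin{equation}\label{slack}
b_\theta-\sum_{j\in J}a_j=G\Bigl(\theta-\sum_{j\in J}d_j\Bigr)\in P .
\end{equation}

\subsection{Approximate Solutions}

The first algorithm gives every $a_j$ the cost $1$. By \eqref{good_progression} and \eqref{slack}, a set $J$ of $k$ items is feasible if and only if the vector in \eqref{slack} is zero. Since the columns of $G$ are independent, this means that $\sum_{j\in J}d_j=\theta$.

Subsets of feasible sets are feasible. So the $k$-SUM instance is solvable if and only if one of our instances has $\OPT\ge k$. In that case a $(1-\frac1{k+1})$-approximate solution has integer cost at least $k^2/(k+1)>k-1$, and hence at least $k$. Otherwise all feasible solutions have cost less than $k$. This proves part 1.

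\subsection{Exact Solutions}

The second algorithm gives $a_j$ the cost $\one^\top a_j$. Then $\OPT=\one^\top b_\theta$ if and only if $\sum_{j\in J}a_j=b_\theta$ for some set $J$. For such a set put $e=|J|-k$. We have
$$
e\,B\one=G\theta-\sum_{j\in J}Gd_j .
$$
Taking norms and using \eqref{norms} and \eqref{small_shifts}, we obtain
$$
|e|\le\frac14+\frac{k+e}{4k}\le\frac12+\frac{|e|}4 .
$$
Hence $e=0$, and \eqref{slack} gives $\sum_{j\in J}d_j=\theta$. Conversely, every set of $k$ indices with $\sum_{j\in J}d_j=\theta$ has weight $b_\theta$. So the $k$-SUM instance is solvable if and only if $\OPT=\one^\top b_\theta$ for some $\theta\in\mathcal D$. This proves part 2.

\subsection{Proofs of the Corollaries}

\begin{lemma}\label{envelope_lm}
Let $A'$ be a nonzero matrix with columns in $E(A)$. Then
$$
N(A')=O(N(A)),\qquad\omega(A')=O(\omega(A)),\qquad\Delta_k(A')\le(2m)^k\Delta_k(A).
$$
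If $A'$ contains all columns of $A$, then the ranks are equal, and each of these parameters of $A'$ is at least the corresponding parameter of $A$.
\end{lemma}
\begin{proof}
We have $M_1(A')\subseteq M_{2m}(A)$, so the first two bounds follow from Lemmas~\ref{cover_lm} and~\ref{antichain_lm}. The third follows from multilinearity of the determinant. If $A'$ contains $A$, the column spaces coincide and $M_1(A)\subseteq M_1(A')$. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{class_cor}]
The FPTAS follows from Theorem~\ref{fptas_th} and Lemma~\ref{envelope_lm}. For the exact algorithm, the weights of all sets of items of an instance with $n$ items lie in $M_{2mn}(A^{(t)})$. By Lemma~\ref{cover_lm}, this set has $O(n^mN(A^{(t)}))$ points. So the usual dynamic program, which stores the best cost for each attained weight, runs in polynomial time.

For the negative statements we use the result of Abboud, Lewi and Williams \cite{ALW}: it is $W[1]$-hard, with parameter $k$, to decide whether $k$ of $q$ given integers from $[-q^{2k},q^{2k}]$ sum to zero. We may assume that $k\ge2$. Adding $q^{2k}$ to all numbers gives a $k$-SUM instance with $T=kq^{2k}\le q^{2k+1}$.

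Suppose that $\omega(A^{(t)})\ge t^{g(t)}$. Compute the least $t_0=t_0(k)$ such that $g(t_0)\ge2k+2$ and $t_0\ge2k^m/\eta$, and put $t=\max\{q,t_0\}$. Then
$$
\eta\,\omega(A^{(t)})\ge\eta\,t\cdot q^{2k+1}\ge k^m(T+1).
$$
Part 1 of Theorem~\ref{reduction_th} produces at most $k^{m-1}$ instances of $\mathcal P$ in time $\poly(t)$. An EPTAS run on them with $\varepsilon=1/(k+1)$ would solve the $k$-SUM instance in time $f(k)\cdot\poly(q)$. If $N(A^{(t)})\ge t^{g(t)}$, the same argument applies to an exact polynomial-time algorithm, by part 2 of Theorem~\ref{reduction_th}. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{exponent_cor}]
Let $\sigma\in[1/2,1]$ denote $1-1/m$ or $\sigma_m$, according to the case. Given a Subset Sum instance, take a matrix $A$ from Section~\ref{extremal_sec} with $\eta\,\omega(A)\ge q^m(T+1)$ whose relevant parameter, $\Delta_*$ or $\Delta$, is $O((q^mT)^{1/\sigma})$.

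Apply part 1 of Theorem~\ref{reduction_th} for $k=1,\dots,q$. We get at most $q^m$ instances of size $\poly(q,\log T)$, each to be approximated with $1/\varepsilon\le q+1$. By Lemma~\ref{envelope_lm}, their parameter is again $O((q^mT)^{1/\sigma})$. The total time is $\poly(q,\log T)\cdot T^{1-\delta/\sigma}$, and $1-\delta/\sigma\le1-\delta$. \qed
\end{proof}

\section*{Conclusion}

For fixed $m$, the approximability of the \ref{BKP} is governed by the Sperner number
$$
\omega(A)=\Theta(N(A)/h(A)).
$$
There is an approximation scheme almost linear in $\omega(A)$ (Theorem~\ref{fptas_th}), and the envelope of every matrix encodes $k$-SUM with targets of order $\omega(A)/k^m$ (Theorem~\ref{reduction_th}). In terms of minors, the dependence is $\Delta^{1-1/m}$ when all of them are bounded by $\Delta$. When only the rank-order minors are bounded, it is $\sqrt\Delta$ for $m=2$ and $\Delta$ for $m\ge3$.

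Our reductions do not restrict the dependence on $\varepsilon$. We do not know whether there is a scheme with complexity $f(m)\cdot(n\,\omega(A)/\varepsilon)^{O(1)}$ in which the exponent is an absolute constant.

\end{document}
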